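# Perfectly Secure Computation of Randomized Functions with Arbitrary Real Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The completeness theorems for perfectly secure multiparty computation cover randomized functions with rational probabilities. With finite private random sources, three or more users can toss a coin hidden from each of them exactly when its bias is algebraic. We ask what happens in the model of Data, Prabhakaran and Prabhakaran, where users are honest but curious, messages may have variable length, and each user sees only its own links.

We show that the arithmetic obstruction disappears. Every randomized function on finite alphabets, with arbitrary real probabilities, can be computed with perfect security and finite expected communication. This holds for any number of users, provided no two corruptible coalitions together contain everyone.

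For three users, two with inputs and one with an output, we determine the expected communication of a single evaluation of every randomized function, up to constants depending only on the alphabet sizes. The answer is the value of a linear program which measures how rare an outcome must be hidden. Finally, for almost every binary symmetric channel, the best achievable probability of exchanging more than $c$ bits is $2^{-2^{\Theta(c)}}$.

## I. Introduction

In secure multiparty computation, users who do not trust one another evaluate a function of their data, and each learns only its own output. Often the function is randomized. For instance, a user may be entitled only to a noisy copy of someone else's bit. The noise must then be generated jointly and remain unknown to everyone.

Ben-Or, Goldwasser and Wigderson [2] and Chaum, Crépeau and Damgård [3] showed that an honest majority can evaluate any circuit with information-theoretic security. Hirt and Maurer [4] extended this to general adversary structures. A circuit fed with uniform random symbols, however, produces only rational probabilities.

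Data, Prabhakaran and Prabhakaran [1] studied the communication cost of the simplest case. Alice holds $X$, Bob holds $Y$, and Charlie is to obtain $Z$ distributed according to $p_{Z|XY}$. They proved lower bounds for arbitrary conditional distributions $p_{Z|XY}$, and referred to [2] for the existence of protocols. This leaves a question which, to our knowledge, has not been raised:

*Does every randomized function have a perfectly secure protocol in this model, and how does the cost depend on the numbers $p(z|x,y)$?*

Earlier work suggests a negative answer. Yao [5] stated that a coin of transcendental bias cannot be generated from finite random sources if any one of them may be faulty. Kopp and Wiltshire-Gordon [6] proved this. They showed that the biases which three or more finite sources can hide from each of their owners are exactly the algebraic numbers. They also noted that infinite sources make the task easy, but their problem places no limit on how much of a source is read.

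The usual way to obtain a real bias is to sample for a random number of steps, as in Knuth and Yao [7]. Inside a secure computation this fails, because the number of steps carries information about the outcome. Indeed, Ben Dov, David, Naor and Tzalik [8] showed that exact sampling from fair bits, in time independent of the output, requires rational probabilities. The standard remedy is to accept an error $2^{-\lambda}$ at a cost growing with $\lambda$; see Champion, shelat and Ullman [9].

The model of [1] has a feature that was included to make its lower bounds general: the length of the conversation on a link may be random, and only the two ends of the link see it. We show that this feature makes the answer positive.

### A. Results and Techniques

All alphabets are finite, users are honest but curious, and security is perfect. We write $p_{\min}$ for the smallest nonzero probability of the function.

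- **Every function can be computed** (Theorems 1 and 2). If no two corruptible coalitions cover all the users, then $O(1+\log(1/p_{\min}))$ expected bits suffice. The constant depends only on the alphabet sizes and the adversary structure. The precision and arithmetic nature of the probabilities play no role.
- **The cost of every three-user function** (Theorems 3 and 4). We define a quantity $\Lambda(p)$. The least expected communication for one evaluation, on the worst input, lies between $\Lambda(p)$ and $O(1+\Lambda(p))$, with a constant depending only on the alphabet sizes. The lower bounds of [1] are $O(\log|\mathcal X||\mathcal Y||\mathcal Z|)$, whereas $\Lambda$ is unbounded already for one-bit inputs and outputs. Under linear independence and connectivity assumptions, the result extends to all block-lengths (Corollary 1).
- **The tail of the length** (Theorem 5). For a binary symmetric channel, our protocol exceeds $c$ bits with doubly exponentially small probability. For almost every crossover probability this is optimal, up to a factor $2+o(1)$ in $c$.

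The main idea is that every user can know almost exactly how long the protocol ran, while no bound on that length is common knowledge. Charlie draws a geometric number $t$ and gives one of $t-1,t$ to Alice and the other to Bob. This is the information structure of Rubinstein's electronic mail game [10]. Alice and Bob each toss one coin with a real bias. Neither knows who holds the larger number, and we arrange that a coin's effects in the two cases cancel.

### B. Outline of the Paper

Section II describes the model. Section III constructs protocols for all functions. Section IV determines the expected communication and gives examples. Section V treats the tail of the length. Section VI lists open problems.

## II. Preliminaries

**Notation.** Logarithms are to base 2. We write $\mathbf 1[E]$ for the indicator of $E$. For a set $T$ of users, $w_T=(w_i)_{i\in T}$.

**Protocols.** We use the model of [1], with $k$ users. Each pair is joined by a private link, with transcript $M_{ij}$. In each round a user draws its messages from an arbitrary distribution determined by its input and its own transcripts so far. Each message belongs to a prefix-free binary code, possibly infinite, determined by the earlier messages on that link. The protocol must end with probability one.

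A user observes nothing about other users' links, not even message lengths. The *cost* of a protocol is the maximum, over inputs, of the expected total number of bits sent.

**Problem Definition.** A *functionality* is a conditional distribution $p(z|w)$, where user $i$ has input $w_i$ and output $z_i$. Let $\mathcal A$ be a nonempty family of coalitions. A protocol is *secure against $\mathcal A$* if the following hold.

- *Correctness:* on every input $w$, the output has law $p(\cdot|w)$.
- *Privacy:* for each $T\in\mathcal A$, the law of the transcripts seen by $T$, given $(w,z)$, depends only on $(w_T,z_T)$.

The family $\mathcal A$ is $Q^2$ if no union of two of its members, equal or not, contains all users. For three users, $\mathcal A$ consists of the singletons unless stated otherwise.

A *three-user function* $p(z|x,y)$ is a functionality in which only Alice and Bob (users 1 and 2) have inputs and only Charlie (user 3) has an output. We write $\mathsf C(p)$ for the infimum of the costs of its secure protocols.

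When $p_{XY}$ has full support, our notion of security is the perfect security of [1] at block-length one. If, in addition, the bipartite support graphs of $p_{XZ}$ and $p_{YZ}$ are connected, then each $M_{ij}$ is independent of the inputs [1, Lemma 5]. The cost then equals the sum-rate $R_{12}+R_{23}+R_{31}$, where $R_{ij}$ is the expected length of $M_{ij}$. For uniform inputs, cost and sum-rate always agree within a factor $|\mathcal X||\mathcal Y|$.

**Secure Evaluation of Circuits.** We use the classical completeness theorem in the following form.

**Fact 1** ([2], [4]; see also [11]). *Let $\mathcal A$ be $Q^2$. A functionality given by a Boolean circuit of size $s$, possibly with gates producing fair random bits, has a protocol secure against $\mathcal A$ using $O_{\mathcal A}(s)$ bits. The number of rounds and all message lengths are fixed.*

**Random Tapes.** We may regard the three users as deterministic, given independent tapes $\omega_1,\omega_2,\omega_3$. Fix inputs $(x,y)$, transcripts $m=(m_{12},m_{23},m_{31})$ and an output $z$. This execution occurs exactly when each user, fed the incoming messages in $m$, responds as recorded. Hence the tapes producing it form a product set
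$$S_1(x,m_{12},m_{31})\times S_2(y,m_{12},m_{23})\times S_3(z,m_{23},m_{31}).\tag{1}$$
We denote the probabilities of the three factors by $\alpha,\beta,\gamma$. The execution has probability $\alpha\beta\gamma$.

## III. Perfectly Secure Protocols for Arbitrary Real Probabilities

We first reduce the problem to producing a bounded random integer with a prescribed mean. We then solve that problem for three users, and afterwards in general.

### A. Hidden Estimators

**Definition 1.** An *estimator hidden from $\mathcal A$* consists of:

1. a *setup* protocol, with no inputs and finite expected length, which leaves user $i$ with a view $V_i$ comprising its transcripts and private randomness;
2. maps $\varphi_i(V_i,\theta)$, for $\theta\in[0,1)$, taking values in a fixed finite set;
3. an integer-valued function $g$ such that $G_\theta=g(\varphi_1(V_1,\theta),\dots,\varphi_k(V_k,\theta))$ satisfies
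$$\mathbb E[G_\theta\mid V_T]=\theta\qquad\text{for all }\theta\in[0,1),\ T\in\mathcal A.\tag{2}$$

Neither the setup nor $g$ depends on $\theta$.

**Lemma 1.** *Let $\mathcal A$ be $Q^2$, and fix an estimator hidden from $\mathcal A$. Every functionality has a secure protocol consisting of one run of the setup, followed by a fixed-length protocol of at most $\kappa(1+\log(1/p_{\min}))$ bits. Here $\kappa$ depends only on $\mathcal A$, the estimator and the alphabet sizes.*

*Proof.* Choose powers of two $K\ge4|\mathcal Z|^2$ and $A\ge4$ with $|g|\le A/4$. Fix an input $w$, and let $z^*$ be a most likely output for it. For each $z\ne z^*$ with $p(z|w)>0$, put
$$n_z=\max\{\lfloor Kp(z|w)\rfloor-1,\,0\},\qquad r_z=\frac{Kp(z|w)-n_z}{4}.$$
Then $\min\{p_{\min},1/4\}\le r_z<1/2$. We can therefore write $r_z=2^{-e_z}q_z$, with $q_z\in[1/4,1/2)$ and an integer $0\le e_z\le\log(1/p_{\min})$. Let $\theta(w,z)$ be the fractional part of $Aq_z$.

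Among $K$ slots, assign to each such $z$ exactly $n_z$ *sure* slots and four *chance* slots. This uses at most $K(1-1/|\mathcal Z|)+4|\mathcal Z|\le K$ slots.

After the setup, the users evaluate a circuit by Fact 1. User $i$ supplies $w_i$ and the values $\varphi_i(V_i,\theta(w',z))$ for all pairs $(w',z)$. On input $w$, the circuit picks a uniform slot.

- In a sure slot of $z$, it outputs $z$.
- In a chance slot of $z$, it draws $e_z$ fair bits and a uniform $U\in\{0,\dots,A-1\}$. It outputs $z$ if the bits all vanish and $U<\lfloor Aq_z\rfloor+G_{\theta(w,z)}$.
- In all other cases it outputs $z^*$.

The circuit has size $O(1+\log(1/p_{\min}))$. The threshold for $U$ always lies in $[0,A]$. So (2) gives, for each $T\in\mathcal A$ and each $z$ that was assigned slots,
$$\Pr[Z=z\mid w,V_T]=\frac{n_z+4\cdot2^{-e_z}q_z}{K}=p(z|w).$$
The same identity follows for $z^*$ by subtraction. This proves correctness.

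It also shows that the law of $V_T$ given $(w,z)$ is its unconditional law. By Fact 1, the remaining transcripts of $T$ can be generated from its circuit inputs and outputs, which are functions of $(V_T,w_T,z_T)$. This proves privacy. ∎

### B. Three Users

Given $\theta\in[0,1)$, put $\theta_0=0$. For $\ell\ge1$, define $d_\ell\in\{0,1,2\}$ and $\theta_\ell\in[0,1)$ by
$$\theta+2\theta_{\ell-1}=d_\ell+\theta_\ell .$$
Our estimators have the form $G_\theta=d_t+\xi_t-2\xi_{t-1}$, so that
$$G_\theta-\theta=(\xi_t-\theta_t)-2(\xi_{t-1}-\theta_{t-1}).\tag{3}$$

> **Algorithm 1: A hidden estimator for three users**
>
> 1. *Setup.* Charlie draws $t\ge1$ with probability $2^{-t}$. He sends the even member of $\{t-1,t\}$ to Alice and the odd member to Bob, in unary. Alice and Bob each draw a private uniform number in $[0,1)$.
> 2. *Local maps.* The user who received $\ell$ supplies $\xi_\ell=1$ if its private number is less than $\theta_\ell$, and $\xi_\ell=0$ otherwise. Charlie supplies $d_t$ and $t\bmod2$.
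> 3. *Value.* $G_\theta=d_t+\xi_t-2\xi_{t-1}$. The parity of $t$ identifies which coin is $\xi_t$.

**Lemma 2.** *Algorithm 1 is an estimator hidden from each single user. Its setup uses five bits in expectation.*

*Proof.* The two messages have $2t+1$ bits in total, and $\mathbb Et=2$.

Given Charlie's view $t$, both terms of (3) have mean zero.

Consider a user who received $\ell\ge1$. Given its view, $t=\ell$ with probability $2/3$ and $t=\ell+1$ with probability $1/3$. In either case, the term containing the other user's coin has mean zero. Hence the conditional mean of (3) is
$$\tfrac23(\xi_\ell-\theta_\ell)-\tfrac13\cdot2(\xi_\ell-\theta_\ell)=0.$$
If Alice received $0$, then $t=1$ and $\xi_0=\theta_0=0$, so the conditional mean is again zero. ∎

Lemmas 1 and 2 give our first theorem.

**Theorem 1.** *Every functionality for three users has a secure protocol with a fixed number of rounds and cost at most $\kappa(1+\log(1/p_{\min}))$, where $\kappa$ depends only on the alphabet sizes. Only two messages have variable length.*

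**Remark 1.** Feasibility does not rely on sending a long message within one round. Suppose the users share a clock and each link carries one bit per tick. Alice and Bob first share a one-time pad, and route their later messages through Charlie under it. Serialize the circuit evaluation into one-bit steps on Charlie's links. Perform step $r$ exactly $2r$ ticks after the unary message on the relevant link has ended. The two unary messages end one tick apart, so the steps occur in the correct order. Each user's timetable is a function of what it already knows. Such spacing is standard when termination is not simultaneous [12].

### C. Many Users

A coalition holding both coins in Algorithm 1 knows $t$, and the cancellation fails. We therefore replace each coin by an estimator hidden from all coalitions but one, and use the cancellation against the remaining coalition.

**Lemma 3.** *Every $Q^2$ family $\mathcal A$ has a hidden estimator in which $\varphi_i$ is constant for each user $i$ belonging to all members of $\mathcal A$.*

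*Proof.* Write $\mathcal A=\{T_1,\dots,T_r\}$, and let $H_j$ be the complement of $T_j$. Any two of the sets $H_j$ intersect. We use induction on $r$. If $r=1$, a member of $H_1$ supplies a private coin of bias $\theta$. Let $r\ge2$.

*Generating $t$.* For each $j$, a designated member of $H_j$ draws $D_j\ge0$ with probability $2^{-D_j-1}$ and sends it, in unary, to the rest of $H_j$. The users then test whether
$$D_1\ge D_2\ge\dots\ge D_r\ge D_1-1.\tag{4}$$
Each inequality involves two numbers known to a common user, who announces whether it holds. The verdict is repeated on every link. The users start afresh until (4) holds.

The solutions of (4) correspond bijectively to the integers $t=1+\sum_jD_j\ge1$, through
$$D_j=\left\lfloor\frac{t-1+r-j}{r}\right\rfloor.$$
A trial succeeds with probability $2^{1-r}$. The accepted $t$ has probability $2^{-t}$ and is independent of the rejected trials.

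Passing from $t=\ell$ to $t=\ell+1$ changes only $D_j$, where $j\equiv\ell\pmod r$. The coalition $T_j$ does not see $D_j$. Writing $\Delta_\ell=\mathbf 1[t=\ell]-2\cdot\mathbf 1[t=\ell+1]$, we obtain
$$\mathbb E[\Delta_\ell\mid\text{view of }T_j\text{ in this phase}]=0\qquad\text{if }\ell\equiv j\pmod r.\tag{5}$$

*Replacing the coins.* For each residue $a$ modulo $2r$, run an independent setup of the estimator for $\mathcal A\setminus\{T_j\}$, where $j\equiv a\pmod r$. For $\ell\ge1$, let $\xi_\ell$ be the value of copy $\ell\bmod 2r$ at the parameter $\theta_\ell$. Put $\xi_0=0$ and $G_\theta=d_t+\xi_t-2\xi_{t-1}$.

*The local maps.* A member of any $H_j$ knows $D_j$, which confines $t$ to $r$ consecutive values. It can therefore choose a window of $2r$ consecutive nonnegative integers containing both $t-1$ and $t$. For each residue $a$, it supplies its local value in copy $a$ at the parameter $\theta_\ell$, where $\ell$ is the member of its window congruent to $a$. A user in no $H_j$ need supply nothing, since its local value in each copy is constant by induction.

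In addition, a member of each $H_j$ supplies $D_j\bmod2r$. A member of $H_1$ supplies $(d_\ell,\mathbf 1[\ell=1])$ for the positive $\ell$ in its window, indexed by residue.

These data range over a fixed finite set. They determine $t\bmod2r$, then $d_t$ and whether $t=1$. In copies $t$ and $t-1$ modulo $2r$, every user with a window has used $\theta_t$ and $\theta_{t-1}$, respectively. Thus the data determine $G_\theta$ by a rule independent of $\theta$.

*The conditional mean.* By (3),
$$G_\theta-\theta=\sum_{\ell\ge1}\Delta_\ell\,(\xi_\ell-\theta_\ell).$$
The $\xi_\ell$ are uniformly bounded and $\sum_\ell|\Delta_\ell|\le3$, so we may take conditional expectations term by term.

Condition on the view of $T_j$. The generation of $t$ is independent of the copies, so the expectation of each term factors. If $\ell\equiv j\pmod r$, the first factor vanishes by (5). Otherwise, copy $\ell\bmod2r$ is hidden from $T_j$, and the second factor vanishes. This proves (2). ∎

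Together with Lemma 1, this gives the general result.

**Theorem 2.** *Let $\mathcal A$ be $Q^2$; for example, let it consist of all coalitions of fewer than $k/2$ users. Every functionality has a protocol secure against $\mathcal A$ with cost at most $\kappa(1+\log(1/p_{\min}))$, where $\kappa$ depends only on $k$, $\mathcal A$ and the alphabet sizes.*

The $Q^2$ condition is necessary already for computing all deterministic functions [4].

## IV. Bounds on the Expected Communication

We return to three-user functions. We discard outputs that never occur, and let $\mu_z$ be the smallest nonzero value of $p(z|x,y)$ over the inputs.

Theorem 1 can be wasteful, because Charlie may generate some rare events by himself. To describe which ones, consider the polytope
$$\mathcal P=\Big\{c\in\mathbb R_{\ge0}^{\mathcal Z}:\ \sum_zc_z\,p(z|x,y)=1\ \text{ for all }x,y\Big\}.$$
Each $c\in\mathcal P$ defines a function $p_c(z|x,y)=c_z\,p(z|x,y)$. An output of $p_c$ says exactly as much about the inputs as the same output of $p$. Up to scaling, this polytope appears in the study of data disclosure with perfect privacy [13].

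**Definition 2.** A *splitting* of $p$ is a random vector $c\in\mathcal P$ with $\mathbb Ec_z=1$ for all $z$. With the convention $0\log(1/0)=0$, let
$$\Lambda(p)=\min_{\text{splittings }c}\ \max_z\ \mathbb E\left[c_z\log\frac1{c_z\mu_z}\right].$$

The definition involves $2|\mathcal Z|$ expectations of continuous functions on the compact set $\mathcal P$. By Carathéodory's theorem, the minimum is attained by a splitting with at most $2|\mathcal Z|+1$ values. By concavity, one may also restrict to splittings supported on the vertices of $\mathcal P$, so $\Lambda(p)$ is the value of a linear program.

Since $c_z\mu_z\le1$, and the all-ones vector is a splitting, we have $0\le\Lambda(p)\le\log(1/p_{\min})$.

### A. Lower Bound

Privacy forces Alice and Bob to behave typically even when the output is rare. So Charlie's tape must account for most of the rarity, unless the messages are long.

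**Theorem 3.** *Every three-user function satisfies $\mathsf C(p)\ge\Lambda(p)$.*

*Proof.* Fix a secure protocol, and let $\nu$ be the law of Charlie's tape $\omega_3$. By (1), given the inputs, transcripts and output, $\omega_3$ has law $\nu$ conditioned on $S_3(z,m_{23},m_{31})$. By privacy against Charlie, the law of $\omega_3$ given $(x,y,z)$ therefore depends only on $z$. Call it $\nu_z$.

For every input, $\sum_zp(z|x,y)\,\nu_z=\nu$. Hence the densities $c_z=d\nu_z/d\nu$ exist and form a splitting, and almost surely
$$\Pr[Z=z\mid x,y,\omega_3]=c_z(\omega_3)\,p(z|x,y).$$

Fix $z$, and choose $(x,y)$ with $p(z|x,y)=\mu_z$. Consider an execution on this input with output $z$. If we keep $\omega_3$ and redraw the other two tapes, the same execution recurs with probability $\alpha\beta$. Thus $c_z(\omega_3)\mu_z\ge\alpha\beta$ almost surely. It follows that
$$\begin{aligned}
\mathbb E_\nu\left[c_z\log\frac1{c_z\mu_z}\right]
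&=\mathbb E\left[\log\frac1{c_z(\omega_3)\mu_z}\,\Big|\,x,y,z\right]\\
&\le\mathbb E[-\log\alpha\mid x,y,z]+\mathbb E[-\log\beta\mid x,y,z]\\
&\overset{(a)}=\mathbb E[-\log\alpha\mid x,y]+\mathbb E[-\log\beta\mid x,y].
\end{aligned}$$
Step (a) uses privacy against Alice and Bob, since $\alpha$ is a function of Alice's input and transcripts, and $\beta$ of Bob's.

Now $\alpha$ is the product, over the rounds, of the probabilities Alice assigned to her messages. So $\mathbb E[-\log\alpha\mid x,y]$ is the sum of the entropies of her messages in each round, conditioned on her earlier transcripts. Her codes are prefix-free, so this is at most the expected number of bits she sends. The same holds for Bob.

The last line of the display is therefore at most the cost, for every $z$. ∎

### B. A Matching Protocol

Charlie could draw $c$ privately and have the users evaluate $p_c$. But some pairs $(c,z)$ may be much more expensive than the average in Definition 2. We therefore proceed in stages of increasing cost, and make the public number of stages independent of $(X,Y,Z)$.

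**Theorem 4.** *Every three-user function satisfies $\mathsf C(p)\le\kappa(1+\Lambda(p))$, where $\kappa$ depends only on the alphabet sizes.*

*Proof.* Write $\Lambda=\Lambda(p)$. Take an optimal splitting with at most $2|\mathcal Z|+1$ values $c^j$, having probabilities $\lambda_j>0$. For each $z$, the numbers $Q_z(j)=\lambda_jc^j_z$ form a probability distribution. On its support, put
$$\ell(j,z)=\log\frac1{c^j_z\mu_z}\ge0.$$
The mean of $\ell(\cdot,z)$ under $Q_z$ is at most $\Lambda$.

Set $\sigma_0=1$. For $s\ge1$, define
$$L_s=2^{s+1}(1+\Lambda),\qquad b_z(s)=Q_z\{j:\ell(j,z)>L_s\},\qquad \sigma_s=4^{-s}+\max_zb_z(s).$$
The numbers $b_z(s)$ are nonincreasing in $s$, and $b_z(s)\le2^{-s-1}$ by Markov's inequality. So both $\sigma_{s-1}-\sigma_s$ and $\sigma_s-b_z(s)$ are at least $4^{-s}$, and their sum is at most 1. Hence
$$h_z(s):=\frac{\sigma_{s-1}-\sigma_s}{\sigma_{s-1}-b_z(s)}\in[4^{-s},\,1-4^{-s}].\tag{6}$$

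*An ideal experiment.* On input $(x,y)$, draw $J\sim\lambda$ and then $Z\sim p_{c^J}(\cdot|x,y)$. Run through stages $s=1,2,\dots$. If $\ell(J,Z)\le L_s$, stop with probability $h_Z(s)$; otherwise continue. Let $S$ be the stopping stage.

Then $Z$ has law $p(\cdot|x,y)$, and $J$ has law $Q_z$ given $(x,y,z)$. Thus the law of $(J,S)$ given $(x,y,z)$ depends only on $z$. Moreover,
$$\Pr[S>s\mid x,y,z]=\sigma_s.\tag{7}$$
To prove (7) by induction, suppose mass $\sigma_{s-1}$ reaches stage $s$. This includes all of the mass $b_z(s)$ on which $\ell(J,z)>L_s$. By (6), the mass that stops is exactly $\sigma_{s-1}-\sigma_s$. Since $\sigma_s\to0$, the stage $S$ is finite almost surely.

*The protocol.* Define a functionality $F_s$ with inputs $x,y,j$. It samples the ideal experiment conditioned on $J=j$ and $S\ge s$. It tells everyone whether $S=s$, and in that case gives $Z$ to Charlie.

Charlie draws $J$ once. The users evaluate $F_1,F_2,\dots$ by Theorem 1, with fresh randomness each time, until told to stop. They repeat the stop flag on every link.

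By the chain rule, $(J,S,Z)$ has the same law as in the ideal experiment. By the security of each stage, the transcripts of Alice, Bob and Charlie can be generated from $(x,S)$, $(y,S)$ and $(J,S,Z)$, respectively. Privacy against Alice and Bob follows from (7). Privacy against Charlie holds because the conditional law of $(J,S)$ depends only on $z$.

*The cost.* By (6), $F_s$ continues with probability at least $4^{-s}$. If it can stop with output $z$, then $\ell(j,z)\le L_s$, and it does so with probability at least
$$2^{-L_s}\,4^{-(1+\dots+s)}\ge2^{-2L_s}.$$
The alphabets of $F_s$ are bounded in terms of those of $p$. So stage $s$ costs $O(L_s)$, and the total cost is $O(\sum_s\sigma_{s-1}L_s)$.

For every $\ell\ge0$ we have $\sum_sL_s\mathbf 1[\ell>L_s]\le2\ell$. Hence $\sum_sL_sb_z(s)\le2\Lambda$ for each $z$, and
$$\sum_{s\ge1}\sigma_{s-1}L_s=L_1+2\sum_{s\ge1}\sigma_sL_s\le8(1+\Lambda)+4|\mathcal Z|\Lambda.\qquad∎$$

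### C. Application to Specific Functions

**1. Functions with linearly independent columns.** Suppose the vectors $p(z|\cdot,\cdot)$, $z\in\mathcal Z$, are linearly independent. This includes every function with a binary output whose law depends on the inputs. Then $\mathcal P$ is a single point, and $\Lambda(p)=\log(1/p_{\min})$.

In this case the bound survives amortization. Let $\mathcal R^{\mathrm{PS}}$ be the region of [1], the closure of the per-evaluation rates achievable with perfect security at any block-length.

**Corollary 1.** *Suppose the columns of $p$ are linearly independent, $p_{XY}$ has full support, and the support graphs of $p_{XZ}$ and $p_{YZ}$ are connected. Then*
$$\log\frac1{p_{\min}}\ \le\ \inf_{\mathcal R^{\mathrm{PS}}}(R_{12}+R_{23}+R_{31})\ \le\ \kappa\Big(1+\log\frac1{p_{\min}}\Big),$$
*where $\kappa$ depends only on the alphabet sizes.*

*Proof.* The hypotheses pass to the $n$-fold product of $p$, whose smallest nonzero probability is $p_{\min}^n$. For this product, the cost equals $n$ times the sum-rate (Section II). Theorem 3 gives the lower bound, and Theorem 1 gives the upper bound. ∎

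For example, let $\mathrm{BSC}(\delta)$ be the function in which Alice has a bit $X$, Bob has no input, and Charlie receives $X$ flipped with probability $\delta$. For $0<\delta<1/2$, its least sum-rate is $\Theta(\log(1/\delta))$, whether or not $\delta$ is rational. The lower bounds of [1] remain bounded as $\delta\to0$.

**2. Erasure channels.** Let Charlie receive Alice's bit with probability $\delta$ if it is 1, and with probability $\eta$ if it is 0. Otherwise he receives an erasure. Assume $0<\eta\le\delta\le1/2$.

Here $\mathcal P$ is a segment. One endpoint is the channel which never erases. The other always erases 0, and delivers 1 with probability $(\delta-\eta)/(1-\eta)$. The optimal splitting gives them weights $\eta$ and $1-\eta$. Therefore
$$\Lambda=\max\Big\{\Big(1-\frac\eta\delta\Big)\log\frac{1-\eta}{\delta-\eta},\ \log\frac{1-\eta}{1-\delta}\Big\}=\Big(1-\frac\eta\delta\Big)\log\frac1\delta+O(1).$$
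One use of the symmetric channel, with $\eta=\delta$, costs $O(1)$ bits however small $\delta$ is. With $\eta=\delta/2$, it costs $\Theta(\log(1/\delta))$ bits.

## V. Bounds on the Tail of the Length

Consider a secure protocol for $\mathrm{BSC}(\delta)$ with $X$ uniform. The noise $N=X\oplus Z$ is independent of $X$, and also of $Z$. By privacy, it is independent of each user's *view*, meaning that user's transcripts together with its input or output.

By (1), $N$ is then independent of each of $(X,\omega_1)$, $\omega_2$ and $\omega_3$. If the protocol has finitely many transcripts, the tapes can be taken finite, and the theorem of [6] quoted in Section I forces $\delta$ to be algebraic. So unbounded length is necessary in Theorem 1. We now determine how rare the long executions can be.

Let $\tau(c)$ be the probability that more than $c$ bits are sent in total.

**Theorem 5.** *For every $\delta\in(0,1)$, some secure protocol for $\mathrm{BSC}(\delta)$ satisfies*
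$$\tau(c)\le2^{-2^{(1/2-o(1))c}}\qquad(c\to\infty).$$
*There is an absolute constant $K$ such that, for Lebesgue-almost every $\delta$ and all sufficiently large $c$, every secure protocol for $\mathrm{BSC}(\delta)$ satisfies*
$$\tau(c)>2^{-Kc2^c}.$$

In [6], privacy is expressed as the degeneracy of a multilinear form. We show that a light tail makes $\delta$ a nearly critical value of a polynomial depending only on $c$. We then use the following version of Yomdin's quantitative Sard theorem [14]. Since the dependence on the dimension matters, we prove it in the Appendix.

**Lemma 4.** *Let $F$ be a real polynomial of degree at most $D$ in $d$ variables, and let $\eta>0$. The set $\{F(s):s\in[-1,1]^d,\ \|\nabla F(s)\|_2\le\eta\}$ has Lebesgue measure at most $20d^2(2D)^d\eta$.*

*Proof of Theorem 5.* For the upper bound, replace unary in Algorithm 1 by a prefix-free code using $(1+o(1))\log t$ bits per message. The protocol of Theorem 1 then sends $(2+o(1))\log t+O_\delta(1)$ bits. The bound follows from $\Pr[t>u]=2^{-u}$ for integers $u\ge0$.

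For the lower bound, fix $c\ge1$ and $\varepsilon\in(0,1)$. The prefix-free requirement lets us identify a link's transcript with the concatenation of its messages. Introduce a variable $s_v$ for each user and each potential view $v$ of that user whose two strings have total length at most $c$. Introduce one further variable $s_0$. There are $d=O(c2^c)$ variables.

For $b\in\{0,1\}$, define
$$P_b(s)=\frac12\sum_{x\oplus z=b}\ \sum_{m}s_{v_1}^2s_{v_2}^2s_{v_3}^2 .$$
Here $m$ ranges over triples of strings of total length at most $c$, and $v_1,v_2,v_3$ are the views determined by $(x,m,z)$. Let
$$F=P_1\,(2-P_0-P_1)+\varepsilon s_0 .$$
This polynomial has degree 12, and depends on neither $\delta$ nor the protocol.

Suppose a secure protocol has $\tau=\tau(c)\le\varepsilon$. Let $E$ be the event that at most $c$ bits are sent. Set each $s_v$ to the square root of the corresponding probability $\alpha$, $\beta$ or $\gamma$ in (1), or to zero if the strings are not complete transcripts. Then
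$$\Pr[v]\le s_v^2,\qquad P_0+P_1=1-\tau,\qquad P_1=\Pr[N=1,E]\in[\delta-\tau,\delta].$$
Hence $|P_1(1+\tau)-\delta|\le\varepsilon$, and some $s_0\in[-1,1]$ gives $F(s)=\delta$.

We bound the gradient at this point. If $s_v=0$, then $\partial_vF=0$. Otherwise $s_v\,\partial_vF=2e_v$, where
$$e_v=(1+\tau)\Pr[v,N=1,E]-P_1\Pr[v,E].$$
In particular, $|e_v|\le2\Pr[v]\le2s_v^2$. Privacy gives $\Pr[v,N=1]=\delta\Pr[v]$, so
$$e_v=\tau\Pr[v,N=1,E]+(\delta-P_1)\Pr[v,E]+\big(\delta\Pr[v,E^c]-\Pr[v,N=1,E^c]\big).$$
Summed in absolute value over the views of one user, each of these three terms contributes at most $\tau$. Over all three users, $\sum_v|e_v|\le9\tau$. Therefore
$$\|\nabla F(s)\|_2^2=\varepsilon^2+\sum_{s_v\ne0}\frac{4e_v^2}{s_v^2}\le\varepsilon^2+8\sum_v|e_v|\le81\varepsilon.$$

By Lemma 4, the values of $\delta$ admitting a secure protocol with $\tau(c)\le\varepsilon$ lie in a set of measure at most $180\,d^2\,24^d\sqrt\varepsilon$. For $\varepsilon=2^{-Kc2^c}$ with $K$ large enough, this is at most $2^{-c}$. By the Borel–Cantelli lemma, almost every $\delta$ lies in only finitely many of these sets. ∎

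## VI. Conclusion

When message lengths are private to their links, perfect security against a passive $Q^2$ adversary places no arithmetic restriction on a finite randomized function. For three-user functions on fixed alphabets, the cost of one evaluation is determined, up to constants, by $\Lambda(p)$.

Three questions remain open. First, Theorems 3 and 4 concern block-length one, and we have extended them to $\mathcal R^{\mathrm{PS}}$ only under the hypotheses of Corollary 1. We do not know how $\Lambda$ behaves under products in general. Second, the constant in Theorem 2 grows very quickly with the number of coalitions. Can it be made polynomial in the number of users for an honest majority? Third, our protocols rely on users drawing their counters honestly. Can a hidden coin of transcendental bias be generated with perfect security against an active adversary?

## Appendix: Details Omitted from Section V

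The idea of minimizing the gradient along level sets is borrowed from D'Acunto and Kurdyka [15].

*Proof of Lemma 4.* Let $V$ be the set in the statement, and put $R=\sqrt{1+4d}$. By Sard's theorem, we may discard from $V$ the critical values of $F$.

For $y\in V$ and $u\in[-1,1]^d$, minimize
$$\eta^{-2}\|\nabla F(s)\|_2^2+\|s-u\|_2^2$$
over the smooth hypersurface $\{F=y\}\subset\mathbb R^d$. The minimum is attained, and is at most $R^2$ by the definition of $V$. So a minimizer satisfies $\|\nabla F(s)\|_2\le R\eta$ and $\|s\|_\infty\le R+1$. The Lagrange condition says that, for some real $\lambda$,
$$u=U(s,\lambda):=s+\frac{\nabla\|\nabla F(s)\|_2^2}{2\eta^2}-\lambda\nabla F(s).$$

Let $\Omega$ be the set of $(s,\lambda)$ satisfying these two bounds and $U(s,\lambda)\in[-1,1]^d$. We have shown that the image of $\Omega$ under $(U,F)$ contains $[-1,1]^d\times V$. Write $\operatorname{Jac}$ for the Jacobian determinant. Since $dF=\sum_j\partial_jF\,ds_j$, the area formula gives
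$$2^d\operatorname{Leb}(V)\le\int_\Omega|\operatorname{Jac}(U,F)|\le R\eta\sum_{j=1}^d\int_\Omega|\operatorname{Jac}(U,s_j)|.$$

The components of $U$ have degree at most $2D$. By Bézout's theorem, a point has at most $(2D)^d$ preimages under $(U,s_j)$ at which the Jacobian is nonzero. The image of $\Omega$ under this map lies in a box of volume $2^d\cdot2(R+1)$. By the area formula again, each integral in the last sum is at most $(2D)^d\,2^{d+1}(R+1)$. Hence
$$\operatorname{Leb}(V)\le2dR(R+1)(2D)^d\eta\le20d^2(2D)^d\eta.\qquad∎$$
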